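\documentclass[11pt, a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsfonts,amsmath,amssymb,amsthm,mathtools}
\usepackage{thmtools,thm-restate}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\newcommand{\Expect}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\relint}{relint}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\sign}{sign}

\title{On Pinsker's inequality in regularized Markov decision processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suboptimality in a regularized Markov decision process bounds a sum of Bregman divergences along the trajectory. We ask how far from the optimal occupancy measure a policy of given suboptimality can be. A formula involving a single state gives the answer, up to universal constants, for every regularizer and horizon. The same formula gives the worst loss from transferring a policy between tasks and, up to a logarithm, each regularizer's minimax number of samples per state-action pair. A horizon-free quadratic bound holds exactly for the regularizers that are at least as convex as a multiple of negative entropy, and a summability test determines the price of sparse policies.
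\end{abstract}

Let $(\Sc, \Ac, P, r, \rho, \gamma)$ be a finite MDP with $A=|\Ac|\geq 2$ actions, transition kernel $P$, real rewards $r$, initial distribution $\rho$ and discount $\gamma\in[1/2,1)$. Write $H=1/(1-\gamma)$ for the horizon, $\Delta$ for the simplex over $\Ac$ and $e_a$ for its vertices. A \emph{regularizer} is a continuous strictly convex function $\Omega:\Delta\to\reals$ of one of two kinds. A \emph{sparse} regularizer is continuously differentiable on $\Delta^\circ=\Delta$, so that optimal policies can give actions zero probability. A \emph{steep} regularizer is continuously differentiable on $\Delta^\circ=\relint\Delta$, and the maximizer of $p^\top x-\Omega(p)$ lies in $\Delta^\circ$ for every $x$. The squared Euclidean norm is sparse, and the negative entropy $-\Ent$ is steep.

The value and suboptimality of a policy $\pi\in\Delta^{\Sc}$ are
\[
J(\pi)=\Expect^\pi\sum_{t\geq0}\gamma^t\big(r(s_t,a_t)-\Omega(\pi(s_t))\big),\qquad G(\pi)=J(\pi^\star)-J(\pi),
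\]
where $\pi^\star$ is the policy that is optimal from every state. The occupancy measures of $\pi$ are $\mu^\pi(s)=(1-\gamma)\sum_t\gamma^t\Prob^\pi(s_t=s)$ and $\nu^\pi(s,a)=\mu^\pi(s)\pi(s,a)$. For $p\in\Delta^\circ$ and a policy $\pi'$ with values in $\Delta^\circ$ let
\[
D_\Omega(q,p)=\Omega(q)-\Omega(p)-\nabla\Omega(p)^\top(q-p),\qquad
\Dc(\pi,\pi')=H\,\Expect_{s\sim\mu^\pi}D_\Omega(\pi(s),\pi'(s)).
\]
O'Donoghue \cite[Theorem 1]{odonoghue} proved that
\begin{equation}
\label{e-source}
\Dc(\pi,\pi^\star)\leq G(\pi),
\end{equation}
with equality when $\pi^\star$ is interior. His proof differentiates $\Omega$ only at $\pi^\star$, so it covers both kinds of regularizer. Conversely, every $\pi'$ with values in $\Delta^\circ$ is optimal for some reward:
\begin{equation}
\label{e-reward}
r(s,a)=\Omega(\pi'(s))+\nabla\Omega(\pi'(s))^\top(e_a-\pi'(s))
\quad\text{gives}\quad G(\pi)=-J(\pi)=\Dc(\pi,\pi').
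\end{equation}

By \eqref{e-source}, a nearly optimal policy acts almost like $\pi^\star$ at a typical step. We ask whether it also ends up in the same places. In other words, \emph{what is the Pinsker inequality for $\Dc$?} The one-step Pinsker constant of $\Omega$ does not decide this. Take two actions and $\Omega(p)=\|p\|_2^2/2$, which, like negative entropy, is strongly convex. Suppose that $\pi'$ always stays in the initial state, while $\pi$ leaves with probability $1/H$ per step for an absorbing state, where the two policies agree. Then $\Dc(\pi,\pi')\leq1/H$, although $\mu^\pi$ puts mass at least $1/3$ on a state that $\pi'$ never visits. With entropy this cannot happen.

The answer turns out to be the following function of $\lambda>0$, in which powers of vectors are entrywise:
\begin{equation}
\label{e-psi}
\Psi(\lambda)=\min\{\lambda,\psi(\lambda)\},\qquad
\psi(\lambda)=\sup_{\substack{p\in\Delta^\circ,\ q\in\Delta\\ \|u\|_\infty\leq1,\ p^\top u=0}}
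\frac{\lambda\,q^\top u-D_\Omega(q,p)}{p^\top u^2+1/H}.
\end{equation}
To read it, think of a random walk that moves by $u(a)$ when action $a$ is played. The numerator is the profit per step from steering the walk with $q$ in place of $p$. The reciprocal of the denominator is roughly the number of steps before the unsteered walk leaves $[-1,1]$ or the horizon ends. Taking $q=p$ shows that $\psi\geq0$. Since $D_\Omega\geq0$, constants can be moved inside:
\begin{equation}
\label{e-scale}
C\psi(\lambda)\leq\psi(C\lambda),\qquad C\Psi(\lambda)\leq\Psi(C\lambda)\qquad\text{for }C\geq1.
\end{equation}
In particular both functions are nondecreasing.

All our upper bounds come from one inequality. For $c:\Sc\times\Ac\to\reals$, let $J_c(\pi)=Hc^\top\nu^\pi$, $V^\pi_c$ and $Q^\pi_c$ denote the \emph{unregularized} values of $\pi$ for the reward $c$.

\begin{lem}
\label{l-change}
Let $\pi,\pi'$ be policies, with $\pi'$ taking values in $\Delta^\circ$. If $Q^\pi_{|c|}\leq\lambda$ and $Q^{\pi'}_{|c|}\leq\lambda$ everywhere, then
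\[
J_c(\pi)-J_c(\pi')\leq\Dc(\pi,\pi')+\Psi(10\lambda).
\]
\end{lem}
\begin{proof}
The left side is at most $2\lambda$, so it suffices to prove the bound with $\psi$ in place of $\Psi$. Replace discounting by killing the trajectory with probability $1-\gamma$ after each action. For a history $h=(s_0,a_0,\dots,s_t)$, with last state $s_h$, let $\omega(h)$ and $\omega'(h)$ be the probabilities that the killed trajectory begins with $h$ under $\pi$ and $\pi'$. Call $h$ \emph{active} if $\omega\leq2\omega'$ at $h$ and at all its prefixes. Let $\bar\pi$ follow $\pi$ at active histories and $\pi'$ at the others, and let $E$ be the event of reaching an inactive history.

Summing over the minimal inactive histories gives $\Prob^\pi(E)=\Prob^{\bar\pi}(E)\geq2\Prob^{\pi'}(E)$. The policies $\pi$ and $\bar\pi$ agree until $E$ occurs, so
\[
J_c(\pi)-J_c(\bar\pi)\leq2\lambda\Prob^\pi(E)\leq4\lambda\big(\Prob^{\bar\pi}(E)-\Prob^{\pi'}(E)\big).
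\]
Put $F=\sum_tc(s_t,a_t)+4\lambda\one_E$, where the sum runs over the killed trajectory. Expanding the square gives
\[
\Expect^{\pi'}\Big(\sum_t|c(s_t,a_t)|\Big)^2\leq2\,\Expect^{\pi'}\sum_t|c(s_t,a_t)|\,Q^{\pi'}_{|c|}(s_t,a_t)\leq2\lambda^2,
\]
so $\Var^{\pi'}F\leq(\sqrt2+2)^2\lambda^2\leq12\lambda^2$.

Let $U(h,a)=\Expect^{\pi'}[F\mid h,a]-\Expect^{\pi'}[F\mid h]$. Both terms are defined by continuing with $\pi'$, even when $\pi'(s_h,a)=0$. Then $\pi'(s_h)^\top U(h,\cdot)=0$. Also $|U|\leq6\lambda$, since changing the action changes the expected sum by at most $2\lambda$ and the expectation of $4\lambda\one_E$ by at most $4\lambda$. The variables $U(h_t,a_t)$ are among the increments of the Doob martingale of $F$ under $\pi'$, so by orthogonality
\begin{equation}
\label{e-variance}
\sum_h\omega'(h)\,\pi'(s_h)^\top U(h,\cdot)^2\leq12\lambda^2.
\end{equation}
Therefore
\begin{align*}
J_c(\pi)-J_c(\pi')&\leq\Expect^{\bar\pi}F-\Expect^{\pi'}F\\
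&=\sum_{h\text{ active}}\omega(h)\,\pi(s_h)^\top U(h,\cdot)\\
&\leq\sum_{h\text{ active}}\omega(h)\left[D_\Omega(\pi(s_h),\pi'(s_h))+\psi(6\lambda)\left(\frac{\pi'(s_h)^\top U(h,\cdot)^2}{36\lambda^2}+\frac1H\right)\right]\\
&\leq\Dc(\pi,\pi')+\tfrac53\psi(6\lambda).
\end{align*}
The equality is the telescoping behind the performance difference lemma \cite{kakade}: follow $\bar\pi$ for $t$ steps and then $\pi'$, and let $t$ increase. It converges because $|F|$ is at most a constant times the geometric lifetime. The third line is \eqref{e-psi} with $u=U(h,\cdot)/(6\lambda)$. The fourth uses $\omega\leq2\omega'$ on active histories, \eqref{e-variance} and $\sum_h\omega(h)=H$. Now apply \eqref{e-scale}.
\end{proof}

Formula \eqref{e-psi} controls the second moment of $u$ only under $p$. For the converse we need to control it under $q$ as well, which is possible at no cost.

\begin{lem}
\label{l-square}
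Let $p,q\in\Delta$ and $\|u\|_\infty\leq1$, with $p^\top u=0\leq q^\top u$. There is a vector $z$ such that
\[
\|z\|_\infty\leq1,\qquad p^\top z=0,\qquad q^\top z\geq q^\top u,\qquad \max\{p^\top z^2,q^\top z^2\}\leq p^\top u^2+q^\top z.
\]
\end{lem}
\begin{proof}
Let $\sigma=p^\top u^2$. If $q^\top u^2-\sigma\leq q^\top u$, take $z=u$. Otherwise take $z=u^2-\sigma\one$, for which the first three properties are immediate. For $x\in\{p,q\}$ we then have $\sigma\leq x^\top u^2\leq q^\top u^2$, and so $x^\top z^2=x^\top u^4-2\sigma x^\top u^2+\sigma^2\leq q^\top u^2=\sigma+q^\top z$.
\end{proof}

The next lemma turns the random walk into a small MDP. It is proved in Appendix \ref{s-walk}. We identify $p\in\Delta$ with the policy that plays $p$ everywhere.

\begin{restatable}{lem}{lemwalk}
\label{l-walk}
For every $\lambda>0$ there are a transition kernel on $4\lceil\sqrt H\rceil+3$ states, an initial state, a point $p\in\Delta^\circ$ and a policy $\tilde\pi$ with the following properties. Two states $g_+,g_-$ are absorbing, and the law of the absorption time does not depend on the policy. With $X(\pi)=\mu^\pi(g_+)-\mu^\pi(g_-)$,
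\[
X(p)=0,\qquad\lambda X(\tilde\pi)-\Dc(\tilde\pi,p)\geq\Psi(\lambda/72).
\]
\end{restatable}

These lemmas answer our question.

\begin{thm}
\label{t-main}
For every regularizer, every discount $\gamma\in[1/2,1)$ and every $\lambda>0$,
\[
\Psi(\lambda/72)\ \leq\ \sup\Big(\lambda\|\nu^\pi-\nu^{\pi^\star}\|_1-G(\pi)\Big)\ \leq\ \Psi(10\lambda),
\]
where the supremum is over all finite MDPs with that discount and all policies. The same holds with $\Dc(\pi,\pi^\star)$ in place of $G(\pi)$.
\end{thm}
\begin{proof}
Let $c=(\lambda/H)\sign(\nu^\pi-\nu^{\pi^\star})$. Lemma \ref{l-change} and \eqref{e-source} give
\[
\lambda\|\nu^\pi-\nu^{\pi^\star}\|_1=J_c(\pi)-J_c(\pi^\star)\leq\Dc(\pi,\pi^\star)+\Psi(10\lambda)\leq G(\pi)+\Psi(10\lambda).
\]
For the lower bound, give the kernel of Lemma \ref{l-walk} the reward \eqref{e-reward} with $\pi'=p$. Then $\pi^\star=p$, $G(\tilde\pi)=\Dc(\tilde\pi,p)$ and $\|\nu^{\tilde\pi}-\nu^p\|_1\geq X(\tilde\pi)-X(p)=X(\tilde\pi)$.
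\end{proof}

Splitting the initial distribution between two disjoint MDPs averages both the distance and the suboptimality. The attainable pairs therefore form a convex set, as they do for pairs of $f$-divergences \cite{harremoes}. The supremum in Theorem \ref{t-main} is the conjugate of its lower boundary, so the theorem describes the best nonlinear Pinsker inequality too.

A first consequence concerns multi-task learning.

\begin{cor}
\label{c-transfer}
Let $\hat\pi$ be optimal for a reward $\hat r$ with $\|\hat r-r\|_\infty\leq\epsilon$. The supremum of $G(\hat\pi)$ over all finite MDPs and all such $\hat r$ lies between $\Psi(H\epsilon/72)$ and $\Psi(20H\epsilon)$.
\end{cor}
\begin{proof}
Let $c=\hat r-r$. Optimality of $\hat\pi$ gives $2G(\hat\pi)\leq J_{2c}(\hat\pi)-J_{2c}(\pi^\star)$. Applying Lemma \ref{l-change} to $2c$, and then \eqref{e-source}, we find for any $c$ that
\begin{equation}
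\label{e-perturb}
Q^{\hat\pi}_{|c|}\leq\lambda\ \text{ and }\ Q^{\pi^\star}_{|c|}\leq\lambda\quad\Longrightarrow\quad G(\hat\pi)\leq\Psi(20\lambda).
\end{equation}
Here we may take $\lambda=H\epsilon$. For the lower bound use Lemma \ref{l-walk} with this $\lambda$, let $\hat r$ be \eqref{e-reward} with $\pi'=p$, and obtain $r$ by adding $\pm\epsilon$ at $g_\pm$. Then $\hat\pi=p$ and $J(\pi)=\lambda X(\pi)-\Dc(\pi,p)$, so $G(p)\geq J(\tilde\pi)\geq\Psi(\lambda/72)$.
\end{proof}

The same function determines how hard it is to learn when $P$ is unknown. To fix the scale, call an MDP \emph{normalized} if the regularized payoff for playing $q\in\Delta$ at $s$ can be written as
\[
q^\top r_0(s,\cdot)-R_s(q),\qquad 0\leq r_0\leq1,\qquad R_s-\Omega\text{ affine},\qquad\min_\Delta R_s=0.
\]
This covers the penalty $\Omega-\min\Omega$ and the penalty $D_\Omega(\cdot,\pi_{\rm ref}(s))$ for any reference policy with values in $\Delta^\circ$. The learner knows everything but $P$, and receives $N$ independent next states for each state-action pair. The \emph{plug-in policy} is the optimal policy for the empirical kernel.

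\begin{restatable}{thm}{thmlearn}
\label{t-learn}
Let $\Omega$ be any regularizer.
\begin{enumerate}
\item[(a)] Let $\beta\in(0,1)$, $\iota=\log(2|\Sc|A(N+1)/\beta)$ and $N\geq H\iota$. In every normalized MDP, with probability at least $1-\beta$, the plug-in policy satisfies
\[
G(\hat\pi)\leq\Psi\Big(320\sqrt{H^3\iota/N}\Big).
\]
\item[(b)] For each $N\geq H$ there are two normalized MDPs on $4\lceil\sqrt H\rceil+4$ states, differing only in $P$, such that every learner has, in one of them and with probability at least $1/4$,
\[
G(\hat\pi)\geq\Psi\Big(\tfrac1{6000}\sqrt{H^3/N}\Big).
\]
\end{enumerate}
\end{restatable}

The two bounds differ by a factor $O(\iota)$ in the sample size, uniformly over regularizers. No strong convexity, separability or symmetry is assumed. The proof is in Appendix \ref{s-learn}.

We can evaluate $\Psi$ for the Tsallis family, which runs from entropy at $\alpha=1$ through the Euclidean regularizer at $\alpha=2$.

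\begin{restatable}{cor}{cortsallis}
\label{c-tsallis}
Let $\tau>0$ and $\Omega(p)=\frac{\tau}{\alpha(\alpha-1)}\sum_a(p_a^\alpha-p_a)$, read as $-\tau\Ent$ when $\alpha=1$. For $1\leq\alpha\leq2$,
\[
\tfrac1{20}\min\{\lambda,\kappa\lambda^2\}\leq\Psi(\lambda)\leq\min\{\lambda,2\kappa\lambda^2\},\qquad\kappa=(AH)^{\alpha-1}/\tau.
\]
For $\alpha>2$ and $A\geq3$, $\Psi(\lambda)$ equals $\min\{\lambda,H(\lambda^\alpha/\tau)^{1/(\alpha-1)}\}$ up to factors depending only on $\alpha$ and $A$.
\end{restatable}

For $1\leq\alpha\leq2$ the minimax suboptimality in Theorem \ref{t-learn} is thus, up to a logarithm,
\[
\min\left\{\sqrt{\frac{H^3}{N}},\ \frac{A^{\alpha-1}H^{2+\alpha}}{\tau N}\right\}.
\]
For $\alpha>2$ and $A\geq3$ it decays as $N^{-\alpha/(2\alpha-2)}$, so every exponent between $1/2$ and $1$ occurs.

Finally, we determine which regularizers avoid a horizon factor, and how close a sparse one can come to doing so.

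\begin{restatable}{thm}{thmhorizon}
\label{t-horizon}
Consider regularizers that are twice continuously differentiable on $\relint\Delta$. The inequalities below are required to hold for all discounts, finite MDPs and policies.
\begin{enumerate}
\item[(a)] Let $\tau>0$. A regularizer $\Omega$ satisfies $\frac\tau2\|\nu^\pi-\nu^{\pi^\star}\|_1^2\leq G(\pi)$ if and only if $\Omega+\tau\Ent$ is convex.
\item[(b)] Let $k:[1,\infty)\to(0,\infty)$ be nondecreasing. Some sparse regularizer satisfies $\|\nu^\pi-\nu^{\pi^\star}\|_1^2\leq k(H)G(\pi)$ if and only if $\sum_{j\geq0}1/k(2^j)<\infty$.
\end{enumerate}
\end{restatable}

So no sparse regularizer achieves a factor of order $\log H$, while $(\log H)^{1+\epsilon}$ is achievable for every $\epsilon>0$. The Euclidean regularizer pays a factor of order $H$. The regularizer in (b) is an explicit multiple of
\begin{equation}
\label{e-sparse}
\Omega(p)=\sum_a\phi(p_a),\qquad\phi(x)=-\sum_{j\geq0}\frac{\log(1+2^jx)}{2^j\,k(2^j)}.
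\end{equation}
Corollary \ref{c-tsallis} and Theorem \ref{t-horizon} are proved in Appendix \ref{s-curvature}.

For entropy, the Pinsker inequality for occupancy measures follows from the chain rule for KL-divergence. This is the sufficiency half of Theorem \ref{t-horizon}(a), and it is known \cite[Lemma A.1]{moulin}; Fan, Kroer and Farina \cite{fan} give a version for game trees. Other Bregman divergences have no such chain rule. Strong convexity in the occupancy measure has instead been obtained on trees by weighting the states \cite{farina}, or used as a hypothesis for reward transfer \cite{schlaginhaufen}. Beretta, Cesari and Colomboni \cite{beretta} found the sharp one-step Pinsker constants for the Tsallis family, which are of order $A^{1-\alpha}$ for $1\leq\alpha\leq2$. Corollary \ref{c-tsallis} shows that in an MDP $A$ is replaced by $AH$. Total variation between product measures was characterized up to constants in \cite{avital}, where the steps are independent and carry no cost. Sparse regularizers are studied in \cite{lisparse}. Stopping a likelihood ratio, as we do in Lemma \ref{l-change}, is a classical device in the theory of Hellinger processes \cite{jacod}.

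The closest result to Theorem \ref{t-learn} is due to Liu \cite{liu}, who obtained the minimax rate for the KL penalty, our case $\alpha=1$. His proof also bounds a sum of action variances by martingale orthogonality, and it relies on the Gibbs form of the optimal policy. For other regularizers, Jia and Lan \cite{jia} give upper bounds of $\tilde O(H^3/\epsilon^2)$ samples per pair in general and $\tilde O(H^5/\epsilon)$ under strong convexity. Our proof takes the total variance argument and the self-loop instance from \cite{azar}, and the leave-one-out argument from \cite{agarwal,libarrier}, which \cite{liu} adapted to soft Bellman operators. Our lower bound concerns equal sampling of all pairs and is free to choose the reference policy. We make no claim about the total budget of an adaptive sampler, and we have not optimized the constants.

\appendix

\section{Proof of the random walk lemma}
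\label{s-walk}
\lemwalk*
\begin{proof}
Let $\ell=\lambda/12$, and choose $(p,q,u)$ whose ratio in the definition of $\psi(\ell)$ is at least $\Psi(\ell)/2$. Then $q^\top u\geq0$. Take $z$ from Lemma \ref{l-square}, and put $\delta=q^\top z$ and $w=p^\top u^2+1/H$, so that
\begin{equation}
\label{e-profit}
\ell\delta-D_\Omega(q,p)\geq w\Psi(\ell)/2.
\end{equation}

Let $m=\lceil\sqrt H\rceil$. The states are $g_+$, $g_-$ and the multiples of $1/m$ in $[-2,2]$, and the initial state is $0$. When action $a$ is played at a grid point $y$, first form a point $y'$ as follows. If $|y|\geq1$ then $y'=y$. If $|y|<1$ then $y'=y+\xi$, where $\xi$ is $z(a)$ rounded at random, without bias, to a neighbouring multiple of $1/m$. Thus $|\xi|\leq1$ and $\Expect[\xi^2\mid a]\leq z(a)^2+1/(4H)$. The next state is $y'$ with probability $\gamma$, and $g_\pm$ with probability $(1-\gamma)(1/2\pm y'/4)$. The absorption time is geometric under every policy.

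Let $\tilde\pi$ play $q$ at the grid points with $|y|<1$, and $p$ elsewhere. Write $y_t$ for the walk with absorption suppressed, and $T$ for the first time that $|y_t|\geq1$. Absorption occurs at time $t+1$ with probability $\gamma^t(1-\gamma)$, independently of this walk, and then contributes occupancy $\gamma^{t+1}$. Hence
\[
X(\pi)=\tfrac12(1-\gamma)\sum_{t\geq0}\gamma^{2t+1}\Expect^\pi y_{t+1}.
\]
Under $p$ the walk is a martingale, so $X(p)=0$. Under $\tilde\pi$ we have $\Expect y_{t+1}=\delta\sum_{i\leq t}\Prob(T>i)$. With $L=\sum_t\gamma^{2t}\Prob^{\tilde\pi}(T>t)$ this gives
\[
X(\tilde\pi)=\frac{\gamma\delta L}{2(1+\gamma)}\geq\frac{\delta L}{6},\qquad\Dc(\tilde\pi,p)=L\,D_\Omega(q,p).
\]

It remains to bound $L$ from below. Under $\tilde\pi$ and before time $T$, Lemma \ref{l-square} gives
\[
\Expect[y_{t+1}^2-y_t^2\mid y_t]\leq2\delta+q^\top z^2+\frac1{4H}\leq b,\qquad b=3\delta+p^\top u^2+\frac1{4H}.
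\]
Summing the increments of $\gamma^{2t}y_t^2$ up to time $T$ yields $\Expect\gamma^{2T}\leq bL$, with $\gamma^\infty=0$. Since $\Expect\gamma^{2T}=1-(1-\gamma^2)L$ and $1-\gamma^2\leq2/H$, we obtain $L\geq1/(3(\delta+w))$. Consequently
\[
\lambda X(\tilde\pi)-\Dc(\tilde\pi,p)\geq L\big(2\ell\delta-D_\Omega(q,p)\big)\geq\frac{\ell\delta+w\Psi(\ell)/2}{3(\delta+w)}\geq\frac{\Psi(\ell)}6\geq\Psi(\lambda/72),
\]
where the last three steps use \eqref{e-profit}, the bound $\ell\geq\Psi(\ell)$ and \eqref{e-scale}.
\end{proof}

\section{Proof of the minimax bounds}
\label{s-learn}
\thmlearn*
\begin{proof}[Proof of (a)]
For a table $Q$ write $V_Q(s)=\max_{q\in\Delta}(q^\top Q(s,\cdot)-R_s(q))$. This map is nonexpansive in the supremum norm, and $V_Q(s)$ lies between $\min_aQ(s,a)$ and $\max_aQ(s,a)$. Hence the optimal values for any kernel lie in $[0,H]$. Let $\hat Q$ and $\hat V$ be those for the empirical kernel $\hat P$, and put
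\[
c=\gamma(\hat P-P)\hat V,\qquad\epsilon=\sqrt{H^3\iota/N}\leq H.
\]
Since $\hat Q=r_0+c+\gamma P\hat V$, the policy $\hat\pi$ is optimal for the true kernel when $c$ is added to the reward, and its value there is $\hat V$. By \eqref{e-perturb} it suffices to show that $Q^\pi_{|c|}\leq16\epsilon$ for $\pi\in\{\hat\pi,\pi^\star\}$.

We first bound $c$ pointwise. Fix $(s,a)$. For $x\in[0,H]$, modify the operator $Q\mapsto r_0+\gamma\hat PV_Q$ by setting its $(s,a)$ entry to $x$. Let $Q_x$ be the fixed point, which has entries in $[0,H]$, and let $V_x=V_{Q_x}$. For fixed $x$, $V_x$ is independent of the samples at $(s,a)$. Contraction gives $\|V_x-V_{x'}\|_\infty\leq|x-x'|$, and $V_x=\hat V$ when $x=\hat Q(s,a)$. By Bernstein's inequality and a union bound, with probability at least $1-\beta$,
\[
|(\hat P-P)V_x|(s,a)\leq\sqrt{\frac{2\iota\Var_{P(\cdot\mid s,a)}V_x}N}+\frac{2H\iota}{3N}
\]
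for all $(s,a)$ and all $x\in\{0,H/N,\dots,H\}$. We work on this event. Take the grid point nearest to $\hat Q(s,a)$, so that $\|V_x-\hat V\|_\infty\leq H/(2N)$. Since $2\leq\iota\leq N$, replacing $V_x$ by $\hat V$ on both sides costs at most $2H/N\leq H\iota/N$. Thus
\begin{equation}
\label{e-bernstein}
|c|\leq\sqrt{2\iota\sigma^2/N}+2H\iota/N\leq3\epsilon,\qquad\text{where }\sigma^2(s,a)=\Var_{P(\cdot\mid s,a)}\hat V.
\end{equation}

Next we sum the variances. Let $B$ be the maximum of $V^\pi_{|c|}(s)$ over all $s$ and $\pi\in\{\hat\pi,\pi^\star\}$. Fix one of these policies. Let $P^\pi$ be its state transition matrix, put $R^\pi(s)=R_s(\pi(s))$, and for a function of $(s,a)$ let a superscript $\pi$ denote the average over actions. The true optimal value and $\hat V$ are both nonnegative, so the expected discounted sum of $R^\pi$ from any state is at most $H+B$.

Put $f=H-\hat V$, so that $0\leq f\leq H$, and $d=1+|c|^\pi+R^\pi$. The Bellman inequality $\hat V\geq r_0^\pi+c^\pi-R^\pi+\gamma P^\pi\hat V$ implies $P^\pi f\geq f-d$. Hence $(P^\pi f)^2\geq f^2+2f(P^\pi f-f)\geq f^2-2Hd$. By the law of total variance,
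\[
(\sigma^2)^\pi\leq P^\pi f^2-(P^\pi f)^2\leq\gamma P^\pi f^2-f^2+H+2Hd.
\]
In the discounted sum the first two terms telescope to $-f^2\leq0$, so
\[
V^\pi_{\sigma^2}\leq H^2+2H(2H+2B)=5H^2+4HB.
\]
Now \eqref{e-bernstein} and Cauchy--Schwarz give
\[
B\leq\sqrt{\frac{2\iota H(5H^2+4HB)}N}+\frac{2H^2\iota}N\leq\epsilon\sqrt{10+8B/\epsilon}+2\epsilon.
\]
This forces $B\leq13\epsilon$, and so $Q^\pi_{|c|}\leq3\epsilon+13\epsilon=16\epsilon$.
\end{proof}

\begin{proof}[Proof of (b)]
Let $\eta=\frac18\sqrt{H/N}$, $\theta_1=(1-\eta)/H$ and $\theta_2=(1+\eta)/H$. A \emph{loop} with parameter $\theta$ is a state with $r_0=1$ in which action $1$ stays put with probability $1-\theta$. Every other transition from it goes to an absorbing sink with $r_0=0$ and penalty $\Omega-\min\Omega$. Without a penalty the optimal value of a loop is $v(\theta)=1/(1-\gamma+\gamma\theta)$, and
\[
v(\theta_1)-v(\theta_2)=\frac{2\gamma\eta H}{(1+\gamma)^2-\gamma^2\eta^2}\geq\frac49\eta H.
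\]

Let $p_t=(1-t)e_1+t\one/A$ and $\varphi(t)=\Omega(p_t)$. By convexity and continuity,
\[
D_\Omega(e_1,p_t)=\varphi(0)-\varphi(t)+t\varphi'(t)\leq\varphi(0)-2\varphi(t)+\varphi(2t)\to0\qquad\text{as }t\downarrow0.
\]
Give the loops the penalty $D_\Omega(\cdot,p_t)$, which lowers their optimal values by at most $HD_\Omega(e_1,p_t)$. For small $t$ the regularized optimal values $v_1,v_2$ of the two loops therefore satisfy
\[
\lambda:=\frac{v_1-v_2}2\geq\frac{\eta H}5=\frac1{40}\sqrt{H^3/N}.
\]

Take the kernel of Lemma \ref{l-walk} for this $\lambda$, with $r_0=0$ and penalty $D_\Omega(\cdot,p)$ on the grid. Replace $(g_+,g_-)$ by loops with a common sink. Their parameters are $(\theta_1,\theta_2)$ in the MDP $M_+$ and $(\theta_2,\theta_1)$ in the MDP $M_-$. We continue to compute $X(\pi)$ in the original kernel; it depends only on the restriction of $\pi$ to the grid.

Let $J_0$ be $(v_1+v_2)/2$ times the expected discount at the time of leaving the grid, which does not depend on the policy. Penalties are nonnegative, so every policy has $J_\pm(\pi)\leq J_0\pm\lambda X(\pi)$. In $M_+$, playing $\tilde\pi$ on the grid and optimally afterwards earns at least $J_0+\Psi(\lambda/72)$. In $M_-$, playing $p$ on the grid and optimally afterwards earns $J_0$. Thus, by \eqref{e-scale}, every policy satisfies
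\[
G_+(\pi)+G_-(\pi)\geq\Psi(\lambda/72)\geq2\zeta,\qquad\zeta=\Psi\Big(\tfrac1{6000}\sqrt{H^3/N}\Big).
\]

Only the pairs $(g_\pm,1)$ distinguish the two MDPs. Since $\theta(1-\theta)\geq1/(3H)$ on $[\theta_1,\theta_2]$, the KL-divergence between the two laws of the data is
\[
N(\theta_2-\theta_1)\int_{\theta_1}^{\theta_2}\frac{d\theta}{\theta(1-\theta)}\leq\frac{12N\eta^2}H=\frac3{16}.
\]
Their total variation distance is therefore below $1/2$. The events $\{G_+(\hat\pi)\geq\zeta\}$ and $\{G_-(\hat\pi)\geq\zeta\}$ cover all outcomes, so $\Prob_+(G_+(\hat\pi)\geq\zeta)+\Prob_-(G_-(\hat\pi)\geq\zeta)\geq1/2$.
\end{proof}

\section{Proof of the curvature criteria}
\label{s-curvature}
In this section $\Omega$ is twice continuously differentiable on $\relint\Delta$. The quadratic behaviour of $\Psi$ can then be read from the Hessian. Define
\[
K(H)=\sup\frac{(v^\top u)^2}{\big(v^\top\nabla^2\Omega(p)v\big)\big(p^\top u^2+1/H\big)}\in(0,\infty],
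\]
where the supremum is over $p\in\relint\Delta$, $\one^\top v=0$ and $\|u\|_\infty\leq1$ with $v^\top u\neq0$.

\begin{lem}
\label{l-hessian}
With $K=K(H)$, we have $\Psi(\lambda)\leq2K\lambda^2$ for all $\lambda>0$, and $\liminf_{\lambda\downarrow0}\Psi(\lambda)/\lambda^2\geq K/8$. The least $C$ for which $\|\nu^\pi-\nu^{\pi^\star}\|_1^2\leq CG(\pi)$ holds in all MDPs of horizon $H$ satisfies $K/10368\leq C\leq800K$.
\end{lem}
\begin{proof}
For the upper bound we may assume that $2K\lambda\leq1$, since otherwise $\Psi(\lambda)\leq\lambda\leq2K\lambda^2$. Take $(p,q,u)$ as in \eqref{e-psi}, and assume that $q^\top u\geq0$, since otherwise the ratio is negative. Let $z$ be given by Lemma \ref{l-square}, and put $\delta=q^\top z$ and $w=p^\top u^2+1/H$. Taylor's formula along the segment from $p$ to $q$ gives
\[
D_\Omega(q,p)\geq\frac{((q-p)^\top z)^2}{2K\big(\max\{p^\top z^2,q^\top z^2\}+1/H\big)}.
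\]
For fixed $z$ this holds for all interior $p,q$, and it extends to $p\in\Delta^\circ$, $q\in\Delta$ by continuity. Hence
\[
D_\Omega(q,p)\geq\frac{\delta^2}{2K(\delta+w)}\geq2\lambda\delta-2K\lambda^2(\delta+w)\geq\lambda q^\top u-2K\lambda^2w,
\]
which proves $\psi(\lambda)\leq2K\lambda^2$.

For the lower bound take $(p,v,u)$ as in the definition of $K$ and $t\in\reals$. For small $\lambda$, use $q=p+\lambda tv$ and the vector $(u-(p^\top u)\one)/2$ in \eqref{e-psi}. The denominator is at most $p^\top u^2+1/H$, and the numerator is
\[
\tfrac12\lambda^2\big(t\,v^\top u-t^2\,v^\top\nabla^2\Omega(p)v\big)+o(\lambda^2).
\]
Let $\lambda\downarrow0$, and then optimize over $t$ and $(p,v,u)$.

Theorem \ref{t-main} now gives $\lambda\|\nu^\pi-\nu^{\pi^\star}\|_1\leq G(\pi)+200K\lambda^2$, and optimizing over $\lambda$ yields $C\leq800K$. It also gives $\Psi(\lambda/72)\leq C\lambda^2/4$, and letting $\lambda\downarrow0$ yields $C\geq K/(2\cdot72^2)$.
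\end{proof}

\cortsallis*
\begin{proof}
The Hessian is diagonal with entries $\tau p_a^{\alpha-2}$. Suppose first that $1\leq\alpha\leq2$. Since $p_a^{2-\alpha}(AH)^{1-\alpha}\leq p_a+1/(AH)$, Cauchy--Schwarz gives
\[
\frac{(v^\top u)^2}{v^\top\nabla^2\Omega(p)v}\leq\frac1\tau\sum_ap_a^{2-\alpha}u_a^2\leq\kappa\,(p^\top u^2+1/H).
\]
So $K\leq\kappa$, and Lemma \ref{l-hessian} gives the upper bound.

For the lower bound let $n=\lfloor A/2\rfloor$ and $x_0=1/(4H)$. Let $p(x)$ spread mass $x$ evenly over the first $n$ actions and mass $1-x$ evenly over the others. Since $4n\geq A$, for $x\in[x_0,2x_0]$ we have
\[
\frac{d^2}{dx^2}\Omega(p(x))=\tau\big(n^{1-\alpha}x^{\alpha-2}+(A-n)^{1-\alpha}(1-x)^{\alpha-2}\big)\leq2\tau n^{1-\alpha}x_0^{\alpha-2}\leq\frac2{\kappa x_0}.
\]
In \eqref{e-psi} take $p=p(x_0)$ and $q=p((1+y)x_0)$ with $y=\min\{1,\kappa\lambda/2\}$, and let $u$ be the indicator of the first $n$ actions minus $x_0\one$. The numerator is at least $x_0(\lambda y-y^2/\kappa)\geq x_0\lambda y/2$, and the denominator is at most $5x_0$. Thus $\Psi(\lambda)\geq\lambda y/10$.

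Now suppose that $\alpha>2$ and $A\geq3$. Integrating the Hessian in each coordinate gives
\[
D_\Omega(q,p)\geq\frac{\tau}{\alpha(\alpha-1)}\sum_a|q_a-p_a|^\alpha\geq\frac{\tau A^{1-\alpha}}{\alpha(\alpha-1)}\|q-p\|_1^\alpha.
\]
As $q^\top u\leq\|q-p\|_1$, the numerator in \eqref{e-psi} is at most a constant times $(\lambda^\alpha/\tau)^{1/(\alpha-1)}$, and the denominator is at least $1/H$. Conversely, take $p=te_1+(1-t)e_3$, $q=te_2+(1-t)e_3$ and $u=e_2$. The ratio is $H(\lambda t-\tau t^\alpha/(\alpha-1))$, which is at least $H\lambda t/2$ for $t=\min\{1,(\lambda/(2\tau))^{1/(\alpha-1)}\}$.
\end{proof}

\thmhorizon*
\begin{proof}[Proof of (a)]
Suppose that $\Omega+\tau\Ent$ is convex. The inward derivative of $\Ent$ at the boundary is $+\infty$, so $\Omega$ cannot be sparse, and $\pi^\star$ is interior. Convexity gives $D_\Omega\geq\tau\KL$. By \eqref{e-source} and the chain rule, $G(\pi)$ is at least $\tau$ times the KL-divergence between the laws of the killed trajectories of $\pi$ and $\pi^\star$. The last state-action pair of the killed trajectory of $\pi$ has law $\nu^\pi$. Data processing and the classical Pinsker inequality give the claim.

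For the converse we embed a sequential probability ratio test \cite{wald} in an MDP. If $\Omega+\tau\Ent$ is not convex, there are an interior $p$, a vector $v$ with $\one^\top v=0$, and $\tau'\in(0,\tau)$ such that $v^\top\nabla^2\Omega(p)v<\tau'\sum_av_a^2/p_a$. Fix a small $\eta>0$. Choose $q\neq p$ on the line through $p$ in direction $v$, so close to $p$ that
\[
D_\Omega(q,p)\leq\tau'\KL(q\,\|\,p),\qquad\max_a|q_a/p_a-1|\leq\eta^2.
\]
Let the state record the sequence of actions played so far, and let $\Lambda$ be the product of the ratios $q_a/p_a$ along it. A state is absorbing once $|\Lambda-1|\geq\eta$ or the sequence has length $n$. Use the reward \eqref{e-reward} with $\pi'=p$, and let $\pi$ play $q$ before absorption and $p$ afterwards.

Write $T$ for the absorption time. Since $|\Lambda_T-1|\leq\eta+2\eta^2$, uniformly in $n$ and $\gamma$ we have
\[
G(\pi)\leq\tau'\KL(q\,\|\,p)\,\Expect^\pi T=\tau'\,\Expect^p[\Lambda_T\log\Lambda_T-\Lambda_T+1]\leq\tfrac12\tau'\eta^2(1+O(\eta)).
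\]
For fixed $n$, $\|\nu^\pi-\nu^p\|_1\to\Expect^p|\Lambda_T-1|$ as $\gamma\to1$. Under $p$ the unstopped product tends to zero almost surely, so $\liminf_n\Expect^p|\Lambda_T-1|\geq\eta$. The inequality in (a) would therefore imply $\tau\leq\tau'(1+O(\eta))$, which is false for small $\eta$.
\end{proof}

\begin{proof}[Proof of (b)]
Suppose that a sparse $\Omega$ satisfies the inequality. By Lemma \ref{l-hessian}, $K(H)\leq10368\,k(H)$ for $H\geq2$. Let $p_0$ be uniform on the actions other than $1$, and put $\varphi(x)=\Omega(xe_1+(1-x)p_0)$. Taking $u=e_1$, $v=e_1-p_0$ and $H=1/x$ in the definition of $K$ gives $\varphi''(x)\geq1/(2xK(1/x))$ for $0<x\leq1/2$. Since $\varphi'(0)$ is finite,
\[
\int_2^\infty\frac{dH}{2HK(H)}\leq\varphi'(1/2)-\varphi'(0)<\infty.
\]
Hence $\int_2^\infty dH/(Hk(H))<\infty$, which for nondecreasing $k$ is equivalent to convergence of the series.

Conversely, suppose that the series converges, and take $\Omega$ from \eqref{e-sparse}. The series for $\phi$ and $\phi'$ converge uniformly on $[0,1]$, and
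\[
\phi''(x)=\sum_{j\geq0}\frac{2^j}{k(2^j)(1+2^jx)^2}>0
\]
converges locally uniformly on $(0,1]$. So $\Omega$ is a sparse regularizer with the required smoothness. Keeping only the term with $2^j\leq\min\{H,1/x\}<2^{j+1}$ gives
\[
\phi''(x)\geq\frac{\min\{H,1/x\}}{8k(H)}\geq\frac1{8k(H)(x+1/H)}.
\]
By Cauchy--Schwarz,
\[
\frac{(v^\top u)^2}{v^\top\nabla^2\Omega(p)v}\leq\sum_a\frac{u_a^2}{\phi''(p_a)}\leq8k(H)\big(p^\top u^2+A/H\big),
\]
so $K(H)\leq8A\,k(H)$. By Lemma \ref{l-hessian}, the regularizer $6400A\,\Omega$ satisfies the inequality at every horizon.
\end{proof}

\end{document}
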